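# A short proof of a corrected convergence theorem for mixed-integer optimization with differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Hante and Schmidt (2019) asserts that one-step discretizations of a mixed-integer problem with an ordinary differential equation converge in optimal value. As printed, the theorem is false, even for a scalar problem with analytic data and the explicit Euler method. We give a short proof of a corrected version. We assume continuous data, a consistent increment function that is continuous and uniformly Lipschitz in the state, and the linear independence constraint qualification at one global minimizer. Then the optimal values converge if and only if the discretized problems have a bounded family of asymptotically optimal points. The proof consists of one error recursion, one application of Brouwer's fixed point theorem, and one passage to a subsequence. It uses no multipliers, second-order conditions, or stability of the integer feasible set.

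**Keywords:** mixed-integer nonlinear programming, one-step methods, optimal value function, constraint qualification, counterexample

## 1. Introduction

Replacing the differential equation in a mixed-integer optimization problem by a one-step method produces one mixed-integer nonlinear program (MINLP) for each step size. Hante and Schmidt (2019, Theorem 2) state that the optimal values of these programs tend to that of the original problem. Their hypotheses include the linear independence constraint qualification (LICQ), second-order sufficiency, and strict complementarity for every feasible integer vector, as well as stability of the set of these vectors.

**That statement cannot be proved as printed, because it is false.** Discretization can create feasible points of low cost that escape to infinity. Moreover, the printed assumptions do not make the method depend continuously on the decision variables. We therefore add two conditions:

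- The increment function is continuous. This is customary for one-step methods (Henrici, 1962). It holds for every consistent Runge–Kutta method with small steps if the vector field is continuous and uniformly Lipschitz in the state.
- Some family of asymptotically optimal discrete points is bounded. This holds, for example, if the continuous variables have bounds.

Neither condition can be deleted, and for feasible problems the second is necessary once the first holds. In exchange, we drop the second-order conditions, strict complementarity, integer stability, and linearity of the constraints in the terminal state. The LICQ is needed at one point only.

The ingredients are classical. Bounding the optimal value from above by nearby feasible points and from below by compactness goes back to Berge (1963). See Bonnans and Shapiro (2000, Proposition 4.4), Polak (1993) for discretized control problems, and Cotrina, Fierro and López (2026) for a recent treatment. For smooth programs, nearby feasible points are obtained from a constraint qualification by Robinson (1976), Gauvin and Tolle (1977), and Gauvin and Dubeau (1982). We use instead the fixed point argument behind the implicit function theorem of Halkin (1974). The error recursion is the standard one for one-step methods. Spurious discrete solutions are also familiar in numerical optimal control; see Harzer, De Schutter and Diehl (2025).

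Our contribution is the correction, the counterexamples, and a short way of combining these ideas. The original argument, the only one for this theorem that we know of, applies a second-order sensitivity theorem to the optimality system of every integer subproblem. A repair through the stability theory of smooth programs would require convergence of the derivatives of the discrete terminal state. The proof below never differentiates the discretized problem and quotes no sensitivity, stability, or discretization theorem. Beyond unique solvability of the differential equation, its only external tool is Brouwer's theorem: *every continuous map of a closed Euclidean ball into itself has a fixed point.*

Section 2 states the problem and the published claim. Section 3 treats parametric MINLPs, and Section 4 proves the corrected theorem. The complete argument consists of the proofs of Theorems 1 and 2. Section 5 gives the counterexamples, and Section 6 concludes.

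## 2. Problem statement

Let $\mathcal Z\subset\mathbb Z^k$ be finite. The original problem is

$$
\begin{aligned}
\min_{x,y,z}\quad & f(x,y,z(0),z(1))\\
\text{s.t.}\quad & g(x,y,z(0),z(1))\le 0,\quad h(x,y,z(0),z(1))=0,\\
& \dot z(t)=\psi(t,z(t),x,y),\quad z(0)=\psi_0(x,y),\\
& x\in\mathbb R^n,\quad y\in\mathcal Z,\quad z\in C([0,1];\mathbb R^\ell),
\end{aligned}\tag{1}
$$

where $g$ and $h$ are vector-valued. Fix $\bar\tau>0$. For $\tau=1/N\le\bar\tau$, grid points $t_j=j\tau$, and an increment function $\Theta$, the discretized problem is

$$
\begin{aligned}
\min_{x,y,z_0,\dots,z_N}\quad & f(x,y,z_0,z_N)\\
\text{s.t.}\quad & g(x,y,z_0,z_N)\le 0,\quad h(x,y,z_0,z_N)=0,\\
& z_{j+1}=z_j+\tau\,\Theta(t_j,z_j,x,y,\tau),\quad j=0,\dots,N-1,\\
& z_0=\psi_0(x,y),\quad x\in\mathbb R^n,\quad y\in\mathcal Z.
\end{aligned}\tag{2}
$$

We write $\varphi$ and $\varphi(\tau)$ for the optimal values, understood as infima with $\inf\emptyset=+\infty$. The sets of integer vectors that occur in feasible points are denoted by $Y$ and $Y(\tau)$. Norms are Euclidean.

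Theorem 2 of Hante and Schmidt (2019) claims that $\varphi(\tau)\to\varphi$ under the following hypotheses.

**(H1)** The initial value problem has a unique solution $z(\cdot;x,y)$ in the integral sense. For fixed $y$, the maps $f$, $g$, $h$, and $z(1;\cdot,y)$ are $C^2$. The maps $g$ and $h$ are linear in their last argument.

**(H2)** Pointwise, $\lim_{\tau\to0}\Theta(t,z,x,y,\tau)=\Theta(t,z,x,y,0)=\psi(t,z,x,y)$. There is a constant $L>0$ such that, for all arguments with $0\le\tau\le\bar\tau$,

$$\|\Theta(t,z,x,y,\tau)-\Theta(t,\tilde z,x,y,\tau)\|\le L\|z-\tilde z\|.\tag{3}$$

**(H3)** For each $y\in Y$, consider the program in $x$ obtained from (1) by fixing $y$ and eliminating $z$. It has a global minimizer, which satisfies the LICQ, the Karush–Kuhn–Tucker conditions, strict complementarity, and the second-order sufficient condition.

**(H4)** $Y(\tau)=Y$ for all small $\tau$.

## 3. Continuity of optimal values of parametric MINLPs

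Let $P\subset\mathbb R^d$ be compact, with $0$ as an accumulation point. For $p\in P$, consider

$$v(p):=\inf\{F(x,y,p):\ G(x,y,p)\le0,\ H(x,y,p)=0,\ x\in\mathbb R^n,\ y\in\mathcal Z\}.\tag{4}$$

Given a point $(x^*,y^*)$ that is feasible for $p=0$, let $c(x,p)\in\mathbb R^m$ list all components of $H(x,y^*,p)$ and those $G_i(x,y^*,p)$ for which $G_i(x^*,y^*,0)=0$. The *LICQ* holds at $(x^*,y^*)$ if $c(\cdot,0)$ is differentiable at $x^*$ and its Jacobian there has rank $m$.

The boundedness condition is the following.

**(B)** For all $p\ne0$ near $0$ there are feasible points $(x_p,y_p)$ of (4) such that the $x_p$ are bounded and $F(x_p,y_p,p)-v(p)\to0$ as $p\to0$.

**Theorem 1** *Let $F$, $G$, $H$ be continuous on $\mathbb R^n\times\mathcal Z\times P$. Suppose that for $p=0$ Problem (4) has a global minimizer $(x^*,y^*)$ at which the LICQ holds. Then $\limsup_{p\to0}v(p)\le v(0)$. Moreover, $v(p)\to v(0)$ as $p\to0$ if and only if (B) holds.*

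**Proof** We first find points $x_p\to x^*$ with $c(x_p,p)=0$. If $m=0$, take $x_p=x^*$. Otherwise, let $M$ be a right inverse of the Jacobian of $c(\cdot,0)$ at $x^*$, and put

$$T_p(u):=u-c(x^*+Mu,p),\qquad u\in\mathbb R^m.$$

Then $T_0(u)=o(\|u\|)$. Hence, for every sufficiently small $r>0$, we have $\|T_0(u)\|\le r/2$ on the ball $\|u\|\le r$. By uniform continuity, $T_p$ maps this ball into itself for all $p$ close enough to $0$. Brouwer's theorem gives a fixed point, and thus a zero of $c(\cdot,p)$ within distance $\|M\|r$ of $x^*$. Let $x_p$ be a zero nearest to $x^*$. Since $r$ can be arbitrarily small, $x_p\to x^*$.

The inequalities not listed in $c$ remain strict by continuity. So $(x_p,y^*)$ is feasible for small $p$, and

$$v(p)\le F(x_p,y^*,p)\to v(0).$$

This proves the upper bound. If $v(p)\to v(0)$, the same points satisfy (B).

Conversely, let $(x_p,y_p)$ be as in (B), and choose a sequence $p\to0$ along which $v(p)$ tends to its lower limit. Along a subsequence, $(x_p,y_p)$ converges to some $(\bar x,\bar y)\in\mathbb R^n\times\mathcal Z$. By continuity, this point is feasible for $p=0$, and

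$$\liminf_{p\to0}v(p)=F(\bar x,\bar y,0)\ge v(0).\qquad\square$$

**Remark 1** In the setting of Theorem 1, (B) follows from the usual level-boundedness condition:

**(L)** There are $\alpha>v(0)$ and $R>0$ such that, for all $p$ in a neighborhood of $0$, every feasible point with $F(x,y,p)\le\alpha$ satisfies $\|x\|\le R$.

Indeed, these points form a compact set, which is nonempty for small $p$ by the upper bound. Minimizers therefore exist and are bounded. Condition (L) holds if the constraints include lower and upper bounds on all components of $x$. It also holds if $F\to\infty$ as $\|x\|\to\infty$, uniformly in $(y,p)$.

The auxiliary Lipschitz result of Hante and Schmidt (2019, Theorem 1) also fails without a boundedness condition; see Example 2. We do not need that result, but we record a corrected version. For purely continuous variables it is classical (Gauvin and Dubeau, 1982).

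**Corollary 1** *Let $P$ be the closed unit ball of vectors $p=(p_G,p_H)$. Let $F=F^0(x,y)$, $G=G^0(x,y)-p_G$, and $H=H^0(x,y)-p_H$, where $F^0,G^0,H^0$ are $C^1$ in $x$. Suppose that $v(0)$ is finite, that (L) holds, and that the LICQ holds at every global minimizer for $p=0$. Then $v$ is Lipschitz continuous near $0$.*

**Proof** By (L), a minimizer exists for $p=0$. By Theorem 1 and Remark 1, $v$ is continuous at $0$, and minimizers exist and are bounded for small $p$.

If the claim fails, there are $p_j,q_j\to0$ with $v(q_j)-v(p_j)>jr_j$, where $r_j:=\|q_j-p_j\|>0$. Take minimizers $(x_j,y_j)$ for $p_j$. Passing to a subsequence, we have $y_j=y^*$ and $x_j\to x^*$, where $(x^*,y^*)$ is a minimizer for $p=0$.

With $c$ and $M$ as above, consider

$$u\mapsto u-c(x_j+Mu,q_j)+c(x_j,p_j),\qquad\|u\|\le2r_j.$$

Its value at $0$ has norm at most $r_j$, and for large $j$ its derivative has norm at most $1/2$. It thus maps the ball into itself and has a fixed point $u_j$. Put $x_j':=x_j+Mu_j$, or $x_j':=x_j$ if $m=0$. Then $c(x_j',q_j)=c(x_j,p_j)$, and the other inequalities are strict for large $j$. So $(x_j',y^*)$ is feasible for $q_j$, and

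$$v(q_j)-v(p_j)\le F^0(x_j',y^*)-F^0(x_j,y^*)=O(r_j),$$

a contradiction. $\square$

## 4. Convergence of MINLPs with discretized ODEs

We now take the step size itself as the parameter.

**Assumption 1** *For each $y\in\mathcal Z$, the maps $f$, $g$, $h$, and $\psi_0$ are continuous.*

**Assumption 2** *The increment function satisfies $\Theta(t,z,x,y,0)=\psi(t,z,x,y)$, the Lipschitz bound (3), and the following condition.*

**(C)** *For each $y\in\mathcal Z$, $\Theta$ is continuous in $(t,z,x,\tau)\in[0,1]\times\mathbb R^\ell\times\mathbb R^n\times[0,\bar\tau]$.*

Under Assumption 2, $\psi$ is continuous and uniformly Lipschitz in $z$. By the Picard–Lindelöf theorem, the initial value problem then has a unique $C^1$ solution on $[0,1]$ for every $(x,y)$.

Let $P:=\{0\}\cup\{1/N:N\in\mathbb N,\ 1/N\le\bar\tau\}$. Define the terminal state by

$$S(x,y,0):=z(1;x,y),\qquad S(x,y,1/N):=z_N,$$

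where $z_N$ is given by the recursion in (2), and set

$$(F,G,H)(x,y,\tau):=(f,g,h)\bigl(x,y,\psi_0(x,y),S(x,y,\tau)\bigr).\tag{5}$$

With these functions, (4) is Problem (1) for $\tau=0$ and Problem (2) for $\tau>0$. The LICQ and (B) refer to this reduced form. In particular, the LICQ is the one in (H3).

**Theorem 2** *Let Assumptions 1 and 2 hold, and let Problem (1) have a global minimizer at which the LICQ holds. Then $\limsup_{\tau\to0}\varphi(\tau)\le\varphi$. Moreover,*

$$\lim_{\tau\to0}\varphi(\tau)=\varphi$$

*if and only if (B) holds.*

**Proof** By Theorem 1 and (5), it suffices to show that $S$ is continuous. Fix $y$ and omit it from the notation. Each $\tau>0$ is isolated in $P$, and $S(\cdot,\tau)$ is then a finite composition of continuous maps. Only the points $(\bar x,0)$ remain.

Let $z:=z(\cdot;\bar x)$ and $\varepsilon>0$. The map $(t,x,\tau)\mapsto\Theta(t,z(t),x,\tau)$ is uniformly continuous on compact sets and equals $\dot z(s)$ at $(s,\bar x,0)$. Hence there is $\delta\in(0,\bar\tau]$ such that

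$$\|\psi_0(x)-z(0)\|\le\varepsilon,\qquad\|\Theta(t,z(t),x,\tau)-\dot z(s)\|\le\varepsilon$$

whenever $\|x-\bar x\|\le\delta$ and $|t-s|\le\tau\le\delta$.

For such $x$ and $\tau=1/N$, let $z_j$ be the iterates belonging to $x$, and put $d_j:=\|z_j-z(t_j)\|$. Subtract $z(t_{j+1})=z(t_j)+\int_{t_j}^{t_{j+1}}\dot z(s)\,\mathrm ds$ from the recursion and use (3) to get

$$d_0\le\varepsilon,\qquad d_{j+1}\le(1+\tau L)d_j+\tau\varepsilon.$$

Consequently,

$$\|S(x,\tau)-S(\bar x,0)\|=d_N\le(1+\tau L)^N(\varepsilon+N\tau\varepsilon)\le2\exp(L)\,\varepsilon.\tag{6}$$

Since $\bar x$ and $\varepsilon$ were arbitrary, the case $x=\bar x$ shows that $S(\cdot,\tau)\to S(\cdot,0)$ pointwise. Letting $\tau\to0$ therefore extends the bound (6) to $\tau=0$. Thus $S$ is continuous at $(\bar x,0)$. $\square$

We next check that Theorem 2 covers the published setting once (C) is added. If $Y=\emptyset$, then (H4) already gives $\varphi(\tau)=\varphi=+\infty$ for small $\tau$, so only feasible problems are of interest.

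**Corollary 2** *Assume (H1)–(H3), (C), and $Y\neq\emptyset$. Then $\varphi(\tau)\to\varphi$ if and only if (B) holds. Whether or not (B) holds, for every sufficiently large fixed $R$ the optimal values of (2) with the additional constraint $\|x\|\le R$ converge to $\varphi$.*

**Proof** Assumption 2 follows from (H2) and (C). The best of the finitely many minimizers in (H3) is a global minimizer $(x^*,y^*)$ of (1), and it satisfies the LICQ.

Assumption 1 is part of (H1), except for the continuity of $\psi_0$. For this, fix $y$ and $\bar x$, and write $z=z(\cdot;\bar x)$. Gronwall's inequality, applied backward from $t=1$, gives

$$\|\psi_0(x)-\psi_0(\bar x)\|\le\exp(L)\Bigl(\|z(1;x)-z(1)\|+\int_0^1\|\psi(t,z(t),x)-\psi(t,z(t),\bar x)\|\,\mathrm dt\Bigr).$$

The right-hand side tends to $0$ as $x\to\bar x$, by (H1) and (C). So Theorem 2 applies.

For the last claim, take $R>\|x^*\|$ and append $\|x\|-R$ to $g$. This changes neither $\varphi$ nor the active constraints at $(x^*,y^*)$, and it ensures (L). $\square$

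**Remark 2** Let $\psi$ be continuous and $K$-Lipschitz in $z$, and extend it constantly in $t$ outside $[0,1]$. A Runge–Kutta method has $\Theta=\sum_ib_ik_i$, where

$$k_i=\psi\Bigl(t+c_i\tau,\ z+\tau\sum_ja_{ij}k_j,\ x,\ y\Bigr).$$

If $\bar\tau K\max_i\sum_j|a_{ij}|\le1/2$, the right-hand side is a contraction with constant $1/2$ in the norm $\max_i\|k_i\|$. The $k_i$ are then continuous in $(t,z,x,\tau)$, $2K$-Lipschitz in $z$, and equal to $\psi$ at $\tau=0$. Hence Assumption 2 holds for every explicit or implicit method with $\sum_ib_i=1$.

**Remark 3** If $\partial_xc$ exists and is continuous near $(x^*,0)$, then $T_p$ is a contraction for small $r$ and $p$, and Banach's fixed point theorem can replace Brouwer's. We use Brouwer's theorem because (H2) assumes no differentiability of $\Theta$, and we do not wish to add any.

## 5. Case study: failure of the uncorrected statements

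In all examples, $x$ is scalar, $\mathcal Z=\{0\}$, the objective is $\exp(-x)$, and there are no inequality constraints. Strict complementarity is therefore vacuous.

**Example 1** *(H1)–(H4) and (C) do not imply convergence.* Consider

$$\min\ \exp(-x)\quad\text{s.t.}\quad\dot z(t)=(2t-1)x^2,\quad z(0)=x,\quad z(1)=0,$$

with the explicit Euler method $\Theta=\psi$. The solution is $z(t)=x+(t^2-t)x^2$, so $z(1;x)=x$. The data are analytic and $\psi$ does not depend on $z$. Thus (H1), (H2), and (C) hold.

The only feasible point is $x^*=0$, so $\varphi=1$. The constraint has derivative $1$. For $\mu=1$, the Lagrangian $\exp(-x)+\mu x$ is stationary at $0$ and has second derivative $1$ there. Thus (H3) holds.

The Euler method gives

$$z_N=x+\tau x^2\sum_{j=0}^{N-1}(2j\tau-1)=x-\tau x^2.$$

The discrete feasible points are $x=0$ and $x=1/\tau$, so (H4) holds as well. Nevertheless,

$$\varphi(\tau)=\exp(-1/\tau)\to0\ne1=\varphi.$$

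This disproves Theorem 2 of Hante and Schmidt (2019) as printed.

**Example 2** *The auxiliary result fails in the same way.* Theorem 1 of that paper claims local Lipschitz continuity of the optimal value under right-hand side perturbations. It assumes $C^2$ data and the analogues of (H3) and (H4). Consider

$$v(p)=\inf\{\exp(-x):\ x/(1+x^2)=p\}.$$

This problem is feasible for $|p|\le1/2$. For $p=0$, the only feasible point is $0$. The constraint derivative, the multiplier, and the second derivative of the Lagrangian all equal $1$ there, so the hypotheses hold. For $0<p\le1/2$, however, the point $x=(1+\sqrt{1-4p^2})/(2p)$ is feasible. Hence $v(p)\to0\ne1=v(0)$ as $p\searrow0$.

**Example 3** *(H1)–(H4) and (B) do not imply convergence.* Take $\psi=0$, $\psi_0(x)=x(x-1)$, and the constraint $z(1)=0$. The feasible points are $0$ and $1$, so $\varphi=\exp(-1)$. At $x^*=1$, the constraint derivative is $1$, the multiplier is $\exp(-1)$, and the Lagrangian has second derivative $3\exp(-1)$. Thus (H1) and (H3) hold.

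Let $\Theta=\tau$ for $x=1$ and $\Theta=0$ otherwise. This satisfies (H2), even with uniform convergence to $\psi$. The only discrete feasible point is $x=0$, so (H4) and (B) hold. But $\varphi(\tau)=1\neq\varphi$ for all $\tau$. Condition (C) therefore cannot simply be omitted.

The examples point to two gaps in the published argument. First, the sensitivity theorem used there follows a branch of local minimizers, which need not remain globally optimal. Second, the error $z(1;x,y)-z_N$ is treated as a right-hand side parameter, although it depends on $(x,y)$.

## 6. Conclusion

The convergence theorem of Hante and Schmidt (2019) needs additional hypotheses. Under Assumptions 1 and 2 and the LICQ at one global minimizer, the optimal values converge exactly when asymptotically optimal discrete points can be chosen bounded. For continuous increment functions, this covers every feasible instance of the published setting in which the published conclusion is true. For discontinuous increment functions we give no general characterization, although Theorem 1 still applies whenever the functions in (5) are continuous.
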